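# Fixed-Capacity Cache Instantiation without State Transfer: Logarithmic Worst-Case Overhead under Selective Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request count window (RCW) cache forgets its past after a fixed number $L$ of requests, but its occupancy fluctuates. An LRU cache has a fixed capacity $C$, but its warm-up time fluctuates. We ask what it costs to have both properties when only a fraction of the requests may be written to the cache and a new cache receives no state. We define overhead as the number of slots that do not match an always-on cache after $L$ requests, plus the number of surplus insertions per $L$ requests. Random admission has overhead of order $\sqrt C$ on streams without repeats. We show that the optimal worst-case order is $\log C$.

We construct a policy with capacity $C$, exact warm-up $L$, and insertion rate at most $C/L$ on every request sequence. Under independent requests it leaves $O(\log C)$ slots empty on average, provided that a fixed share $\eta$ of the requests falls outside the $2C$ most popular objects and $L\ge 4C/\eta$. Conversely, under independent requests and for $L\ge2C$, every stationary demand policy that scores $O(1)$ hits per $L$ requests has overhead $\Omega(\log C)$. Both bounds extend to workloads with a known popular head and a cold tail, whose hit rate can be constant.

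## 1 Introduction

A cache that is rented for part of each day starts empty, so its value depends on how soon it behaves like a cache that was never released. Carlsson and Eager [1] study this transient using RCW caches, which evict an object once it is absent from the last $L$ requests. After exactly $L$ requests, such a cache has its always-on contents. They use RCW caches to approximate LRU caches, whose fixed capacity determines the rental cost. For their selective insertion policies, they assume that an upstream system passes state information to the new cache.

This leaves open whether a single policy can combine the RCW warm-up with the LRU capacity when no state is passed. Without selectivity there is no conflict: on a stream of distinct objects, LRU with capacity $C$ is the RCW cache with $L=C$. Many caches, however, must limit their writes [2], [3]. Filling $C$ slots in $L\ge 2C$ requests takes only about $C/L$ insertions per request. Can a policy write at this rate, and still fill up on time with the right objects?

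A counter would solve the problem, by admitting every $(L/C)$-th request, but a new cache does not know the counter's value. Admitting each request with probability $C/L$ needs no state, but the number of admissions then fluctuates by order $\sqrt C$. In this paper we show that most of this loss is avoidable and that a logarithmic part is not.

First, we construct the *carry cache*. It divides the recent requests into nested blocks, rounds each block's share of the write budget down, and issues the rounding carries as insertion credits. Second, we prove a lower bound for arbitrary stationary demand policies. Third, we compare the carry cache with policies whose admission decisions have short memory. Under the independent reference model, we find that:

- The carry cache inserts at rate at most $C/L$ and leaves $O(\log C)$ slots empty. With $O(\log C)$ more insertions per $L$ requests, it is full with high probability. These occupancy bounds assume that the $2C$ most popular objects leave a fixed share $\eta$ of the requests, and that $L\ge4C/\eta$.
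- For $L\ge2C$, no policy has overhead $o(\log C)$ on a workload that gives it $O(1)$ hits per $L$ requests. Hits on a popular head can be excluded from this count, with $C$ replaced by the number of remaining slots.
- Under the same two conditions, logarithmic overhead requires some admission decisions to look back over $\Omega(L/\log^2C)$ requests.

**Roadmap:** Section 2 defines the model. Section 3 analyzes the carry cache, and Section 4 proves the lower bound. Section 5 gives matching bounds and policy comparisons. Section 6 discusses related work, and Section 7 concludes.

## 2 System Description and Metrics

**Workload Assumptions:** Time is counted in requests, so variations in request volume play no role. Request $t$ is for an object $o_t$. These objects are independent and identically distributed, and object $i$ has probability $p_i$. We also allow the *one-timer stream*, in which labels have a continuous distribution and never repeat.

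Each request carries an independent uniform coin $U_t\in[0,1]$, such as a hash of a request identifier. We write $Z_t=(o_t,U_t)$ and $J_t=\{t-L+1,\dots,t\}$.

We fix a set of $h<C$ objects of positive probability, called the *head*. All other objects form the *tail*, and $n=C-h$. The case $h=0$ contains all of the ideas.

**Cache Policies:** A policy has an arbitrary state, which includes a set $S_t$ of at most $C$ cached objects. The state is updated by a fixed measurable function of the previous state and $Z_t$. We consider *demand* policies, for which $S_t\subseteq S_{t-1}\cup\{o_t\}$.

The *always-on cache* is any version of the policy that is jointly stationary with $Z$ and whose state is independent of future inputs. A *cold copy* starts from a fixed state with no cached objects, just before request $t-L+1$, and receives the same inputs. Its contents $\tilde S_t$ after these $L$ requests are a function of $(Z_r)_{r\in J_t}$.

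**Metrics and Cost Assumptions:** For the always-on cache, let $I$ be the probability that a request causes an insertion. Let $H_T$ be the probability that it is a hit on a tail object. Let $G=E|S_t\cap\tilde S_t|$. The *overhead* is

$$X=(C-G)+(h+LI-G).\tag{1}$$

The first term counts slots of the cold copy that are empty or hold a non-matching object. The second counts the insertions per $L$ requests, plus one load per head object, in excess of the $G$ matching objects. Section 4.3 shows that the second term is at least $-LH_T$. When tail hits are negligible, $X=0$ thus describes a cache that wastes neither space nor writes.

**Table 1: Summary of notation**

| Notation | Definition |
|---|---|
| $C$, $L$ | Capacity (objects) and warm-up period (requests) |
| $h$, $n$ | Number of head objects, and $C-h$ |
| $I$, $H_T$ | Insertion rate and tail hit rate |
| $G$ | Mean number of matching objects after warm-up |
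| $X$ | Overhead, defined in (1) |
| $w$, $\rho$ | Extra write budget, and credit rate $(n+w)/L$ |

## 3 Carry Cache Analysis

Section 3.1 constructs the insertion credits, Section 3.2 turns them into a policy, and Section 3.3 bounds the number of empty slots. Readers interested only in the outcome need just Theorem 1 and equation (4).

The occupancy bound uses the following condition, for some $\eta\in(0,1]$:

$$P(o_t\text{ is a tail object outside }B)\ge\eta\quad\text{for every set $B$ of at most $2n$ objects.}\tag{2}$$

**Theorem 1.** *Let $0\le w\le n$ be an integer with $\rho=(n+w)/L<1$. There is a demand policy of capacity $C$ with the following properties.*

*(a) For every request sequence and all distinct coins, its tail contents at time $t$ are a function of $(Z_r)_{r\in J_t}$. It inserts at most $\rho(s+2L)$ tail objects during any $s$ consecutive requests. It inserts each head object once.*

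*(b) If (2) holds and $L\ge4n/\eta$, the mean number $v$ of its $n$ tail slots that are empty satisfies*

$$v\le\min\Big\{3\log_2n+\log_2\tfrac1\eta+9,\ \ \frac{256\,n^3}{\eta}\,2^{-w}\Big\}.\tag{3}$$

### 3.1 Blocks and Tokens

An interval $[a,b]$ of request indices, with $a<b$, is a *block* if $U_r<\min(U_a,U_b)$ for all $a<r<b$. Its length is $b-a$.

If $b-a\ge2$, let $m$ be the position of the largest interior coin. Then $[a,m]$ and $[m,b]$ are blocks, and every block properly contained in $[a,b]$ lies in one of them. Indeed, a block with $m$ in its interior needs two endpoints with coins larger than $U_m$, and only $a$ and $b$ qualify. This is the Cartesian tree decomposition [4].

We call $[a,b]$ a *token* if its carry

$$\lfloor\rho(b-a)\rfloor-\lfloor\rho(m-a)\rfloor-\lfloor\rho(b-m)\rfloor\in\{0,1\}$$

equals one. The token is *anchored* at $a$ and *born* at $b$. Whether $[a,b]$ is a token depends only on the coins in $[a,b]$. Since $\lfloor\rho\rfloor=0$, induction shows that every block $[a,b]$ contains exactly $\lfloor\rho(b-a)\rfloor$ tokens.

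For an interval $J=[a,b]$, let $T(J)$ be the number of tokens contained in it, and let $D(J)=\rho(b-a)-T(J)$. Set $D(\emptyset)=0$.

**Lemma 1.** *We always have $D(J)\ge0$. If $J$ has at most $L$ points, then $E\,2^{D(J)}\le32n^3$.*

*Proof.* A position is a *left record* if its coin exceeds all coins to its left in $J$. Right records are defined symmetrically. No record is interior to a block contained in $J$. Consecutive records bound a block, since the records to the left of the largest coin are all left records, and symmetrically on the right.

These blocks therefore tile $J$, and each token in $J$ lies in exactly one tile. Hence $D(J)$ is the sum, over the tiles, of the fractional part of $\rho$ times the tile's length. In particular $D(J)\ge 0$.

Let $k=\lceil1/\rho\rceil\le L$. The tiles within the first $k$ points contribute at most $\rho(k-1)<1$ in total, as do those within the last $k$ points. Every other tile contributes at most one. It either ends at a left record beyond the first $k$ points, or starts at a right record before the last $k$ points. With $R_1$ and $R_2$ counting these two kinds of records,

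$$D(J)\le2+R_1+R_2 .$$

The $j$-th point is a left record with probability $1/j$, independently for different $j$ [5]. Thus

$$E\,4^{R_1}\le\prod_{k<j\le L}(1+3/j)\le(L/k)^3\le(\rho L)^3\le8n^3 .$$

The same bound holds for $R_2$, and the Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 Insertion and Eviction

Given a finite set $\mathcal T$ of tokens born by time $t$, we *replay* the requests, starting before all of their births with an empty set and no credit. Step $s$ has two parts:

1. Add one credit for each token of $\mathcal T$ born at $s$.
2. If the credit is positive and $o_s$ is a tail object outside the set, add $o_s$ to the set and spend one credit.

Let $F(\mathcal T,t)$ be the set and $y(\mathcal T,t)$ the credit after step $t$.

**Lemma 2.** *Adding a token to $\mathcal T$ either leaves $F$ unchanged and raises $y$ by one, or adds one object to $F$ and leaves $y$ unchanged.*

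*Proof.* Compare the two replays from the birth of the extra token, when the first alternative holds.

Under the first alternative they act identically, unless only the augmented replay has credit and it inserts an object. This gives the second alternative. Under the second alternative they act identically, unless the extra object is requested while credit is available. Then only the original replay inserts it, which restores the first alternative. ∎

**Policy:** A token is *visible* at time $t$ if it lies in $J_t$. Order all tokens by anchor, breaking ties by birth. Let $\mathcal T_t$ be the longest final segment of the visible tokens for which $|F(\mathcal T_t,t)|\le n$. The carry cache holds $F(\mathcal T_t,t)$ and every head object requested so far. A new cache uses only the tokens that lie within the requests it has seen.

The capacity bound and the dependence on $J_t$ are immediate. With $\mathcal V_t$ the set of visible tokens, Lemma 2 also gives

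$$|F(\mathcal T_t,t)|=\min\{n,\,|F(\mathcal V_t,t)|\}.$$

**Demand property:** Let $\mathcal T_t^-$ consist of the tokens of $\mathcal T_t$ born before $t$. We claim that $\mathcal T_t^-\subseteq\mathcal T_{t-1}$.

Take $\theta\in\mathcal T_t^-$. It is visible at time $t-1$. All tokens of $\mathcal V_{t-1}$ from $\theta$ onward are still visible at time $t$, so they belong to $\mathcal T_t$. By Lemma 2, their replay up to $t-1$ produces a subset of $F(\mathcal T_t,t)$, which has at most $n$ objects. Hence $\theta\in\mathcal T_{t-1}$, as claimed.

Applying Lemma 2 again,

$$F(\mathcal T_t,t)\subseteq F(\mathcal T_t^-,t-1)\cup\{o_t\}\subseteq F(\mathcal T_{t-1},t-1)\cup\{o_t\}.$$

**Insertion count:** Put $y_t=y(\mathcal T_t,t)$, and let $b_t$ be the number of visible tokens born at $t$. Lemma 2 gives $y(\mathcal T_t^-,t-1)\le y_{t-1}$. If the cache inserts a tail object at time $t$, the replay of $\mathcal T_t$ spends a credit at step $t$. Therefore

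$$\mathbf 1\{\text{tail insertion at }t\}\le y_{t-1}-y_t+b_t .$$

We sum this over $s$ consecutive requests. By Lemma 1, $0\le y_t\le\rho L$. The tokens counted by the $b_t$ lie in an interval of fewer than $s+L$ points, so there are at most $\rho(s+L)$ of them. This proves Theorem 1(a).

### 3.3 Empty Slots

Now assume (2) and $L\ge4n/\eta$, so that $\rho\le\eta/2\le1/2$. Consider the replay of all of $\mathcal V_t$, and put $Y=D(J_t)+y(\mathcal V_t,t)$. Then

$$|F(\mathcal V_t,t)|=T(J_t)-y(\mathcal V_t,t)=n+w-\rho-Y,$$

so the number of empty tail slots is $(Y+\rho-w)^+$.

Call a step a *miss* if it requests a tail object outside the current replay set. Let $N_j$ count the misses in the last $j$ steps, and let $D_j=D([t-L+1,t-j])$, for $0\le j\le L$.

Choose the smallest $j$ for which the credit is zero after step $t-j$. Each later miss spends a credit. The number of visible tokens born after $t-j$ is at most $\rho j-D(J_t)+D_j$. Therefore

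$$Y\le\max_{0\le j\le L}\,(D_j+\rho j-N_j).$$

The replay set never exceeds $\rho L\le2n$ objects. Given all coins and all earlier requests, each step is thus a miss with probability at least $\eta$. It follows that $E[2^{-N_j}\mid U]\le(1-\eta/2)^j$. Since $2^\rho(1-\eta/2)\le e^{-\eta/7}$, Lemma 1 yields

$$E\,2^Y\le32n^3\sum_{j\ge0}e^{-j\eta/7}\le256n^3/\eta .$$

Jensen's inequality gives the first bound in (3). The second follows from $(x+\rho)^+\le2^x$, which holds for all real $x$ when $\rho\le1/2$. This proves Theorem 1(b).

The cold copy has the same tail contents as the always-on cache. It lacks head object $i$ with probability $(1-p_i)^L$. Since $I\le\rho$, we obtain

$$X\le w+2v+2\sum_{i\in\text{head}}(1-p_i)^L.\tag{4}$$

## 4 Lower Bound

Section 4.1 shows that an admission rule of finite range must have fluctuating counts. Section 4.2 shows that cancelling these fluctuations has a cost at every scale. Section 4.3 applies this to caches, and proves the following result.

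**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and $L\ge2n$, then every policy of Section 2 satisfies*

$$X+LH_T\ge c\ln n$$

*for every popularity distribution and every choice of head.*

### 4.1 Local Sequences

For $\ell\ge1$, an *$\ell$-local sequence* has the form $a_r(Z)=a(Z_{r-\ell},\dots,Z_{r+\ell})\in\{0,1\}$. Its density is $Ea_0$.

Let $Z'$ be an independent copy of $Z$. For a finite set $Q$, let $Z^Q$ equal $Z'$ on $Q$ and $Z$ elsewhere. Define

$$\Delta_a(Q)=\sum_r\big(a_r(Z)-a_r(Z^Q)\big),\qquad\sigma_a=E|\Delta_a([1,\ell])|.$$

If $Q$ lies in an interval of $j\ell$ points, then

$$E|\Delta_a(Q)|\le2j\sigma_a.\tag{5}$$

For $j=1$, replace the whole interval by a third independent copy, and compare both $Z$ and $Z^Q$ with the result. Each comparison contributes $\sigma_a$. For general $j$, resample the $j$ pieces in turn.

**Lemma 3.** *If an $\ell$-local sequence has density $\alpha\in[1/(3\ell),\,2/3]$, then $\sigma_a\ge1/54$.*

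*Proof.* Let $s$ be the least positive integer with $s\alpha\ge1/3$. Then $s\le\ell$ and $s\alpha\le2/3$.

Delete the inputs $Z_1,\dots,Z_s$. That is, put $\hat Z_r=Z_r$ for $r\le0$ and $\hat Z_r=Z_{r+s}$ for $r\ge1$. The sequence $\hat Z$ has the same law as $Z$. Define

$$\Gamma=\sum_{r=1-\ell}^{s+\ell}a_r(Z)-\sum_{r=1-\ell}^{\ell}a_r(\hat Z).$$

This is an integer with mean $s\alpha$, so $E|\Gamma-E\Gamma|\ge1/3$. It depends only on the inputs in $Q=[1-2\ell,\,s+2\ell]$. Its value $\Gamma'$ on $Z^Q$ is therefore an independent copy, and Jensen's inequality gives $E|\Gamma-\Gamma'|\ge1/3$.

The terms outside the two sums match in pairs. We have $a_r(\hat Z)=a_r(Z)$ for $r\le-\ell$, and $a_r(\hat Z)=a_{r+s}(Z)$ for $r>\ell$. The same identities hold after resampling. Hence $\Gamma-\Gamma'$ equals $\Delta_a(Q)$ minus the corresponding change for $\hat Z$, in which the $4\ell$ points $[1-2\ell,2\ell]$ are resampled. By (5),

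$$E|\Gamma-\Gamma'|\le10\sigma_a+8\sigma_a.\qquad∎$$

**Lemma 4.** *Let $a$ be $\ell$-local, and let $Q$ be the union of the intervals $Q_i=[(3i-3)\ell+1,\,(3i-2)\ell]$ for $1\le i\le k$. Then $E|\Delta_a(Q)|\ge\sqrt{k/3}\;\sigma_a$.*

*Proof.* No term $a_r$ depends on two of the intervals, so $\Delta_a(Q)=\sum_i\Delta_a(Q_i)$. Exchanging $Z$ and $Z'$ on $Q_i$ negates the $i$-th summand and leaves the others unchanged. We may therefore multiply the summands by independent random signs $\varepsilon_i$ without changing their joint law.

For real numbers $x_i$, the sum $\Sigma=\sum_i\varepsilon_ix_i$ satisfies $E\Sigma^4\le3(E\Sigma^2)^2$. Hölder's inequality then gives Khintchine's bound

$$E|\Sigma|\ge\Big(\tfrac13\sum_ix_i^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_i|x_i| .$$

Substitute $x_i=\Delta_a(Q_i)$ and take expectations. ∎

### 4.2 Summing over Scales

**Proposition 1.** *Let $(m_r)$ be a binary sequence that is jointly stationary with $Z$, and let $M_t=\{r\in J_t:m_r=1\}$. Let $P_t\subseteq J_t$ be selected from the inputs in $J_t$ by a rule that does not depend on $t$. Suppose that*

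$$E|M_t\triangle P_t|\le\xi,\qquad E\big||M_t|-n\big|\le\xi .$$

*If $n\ge n_0$ and $L\ge2n$, then $\xi\ge c\ln n$, where $c>0$ and $n_0$ are absolute constants.*

*Proof.* We approximate $m$ by a local sequence at each scale, and compare successive scales.

**Local approximations:** For $0\le s<L$, put $f_s=\mathbf 1\{0\in P_s\}$ and $\beta(s)=P(f_s\ne m_0)$. By stationarity, $\sum_s\beta(s)\le\xi$.

For $1\le\ell<L$, choose $s\le\ell$ and $s'\ge L-1-\ell$ to minimize $\beta$ over their respective ranges. Put $\nu(\ell)=2\beta(s)+2\beta(s')$. The function $\nu$ is nonincreasing, and $\nu(\ell)\le 2\beta(\ell)+2\beta(L-1-\ell)$. Hence

$$\sum_{\ell=1}^{L-1}\nu(\ell)\le4\xi,\qquad\ell\,\nu(\ell)\le4\xi.\tag{6}$$

The variable $f_s$ uses no input after time $\ell$, and $f_{s'}$ uses none before time $-\ell$. Given $Z_{-\ell},\dots,Z_\ell$, they are thus independent, with conditional means $p$ and $p'$, say. Let $a^\ell_0=\mathbf 1\{p\ge1/2\}$. Since

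$$\min(p,1-p)\le p(1-p')+p'(1-p),$$

we have $P(a^\ell_0\ne f_s)\le P(f_s\ne f_{s'})\le\beta(s)+\beta(s')$. Shifting in time gives an $\ell$-local sequence $a^\ell$ with $P(a^\ell_r\ne m_r)\le\nu(\ell)$. Consequently,

$$E\Big|\sum_{r\in J_t}a^\ell_r-n\Big|\le\xi+L\nu(\ell).\tag{7}$$

We write $\sigma(\ell)$ for $\sigma_{a^\ell}$.

**Successive scales:** Let $K=144$ and $K\ell<L$. Take the set $Q$ of Lemma 4 with $k=48$, so that $Q\subseteq[1,K\ell]$. Lemma 4 and (5) give

$$E|\Delta_{a^\ell}(Q)|\ge4\sigma(\ell),\qquad E|\Delta_{a^{K\ell}}(Q)|\le2\sigma(K\ell).$$

Both changes are sums over the $3K\ell$ positions in $[1-K\ell,\,2K\ell]$. At each position, $a^\ell$ and $a^{K\ell}$ differ with probability at most $2\nu(\ell)$, both on $Z$ and on $Z^Q$. Therefore

$$4\sigma(\ell)\le2\sigma(K\ell)+12K\ell\,\nu(\ell).\tag{8}$$

**Largest scale:** If $3\ell\le L$, all positions affected by resampling $[1,\ell]$ fit in one window of $L$ requests. Applying (7) before and after resampling gives

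$$\sigma(\ell)\le2\xi+2L\nu(\ell).\tag{9}$$

**Summation:** We may assume that $\xi\le\sqrt n$ and that $n$ is large. Let $\ell_1<\dots<\ell_\kappa$ be the powers of $K$ in $[Ln^{-1/4},\,L/3]$. There are $\kappa\ge\log_K(n^{1/4}/3)-1$ of them.

By (6) and (7), the density $\alpha_j$ of $a^{\ell_j}$ satisfies

$$|L\alpha_j-n|\le\sqrt n+4n^{3/4}\le n/3.$$

Since $L\ge2n$, this places $\alpha_j$ in $[1/(3\ell_j),\,2/3]$. Lemma 3 gives $\sigma(\ell_j)\ge1/54$ for every $j$.

The intervals $(\ell_j/K,\ell_j]$ are disjoint, and each contains at least $\ell_j/2$ integers. Monotonicity of $\nu$ and (6) give $\sum_j\ell_j\nu(\ell_j)\le8\xi$. Also $L<3K\ell_\kappa$, so (6) and (9) give $\sigma(\ell_\kappa)\le(2+24K)\xi$. Summing (8) over $j<\kappa$ now yields

$$\frac{\kappa-1}{54}\le\sum_{j<\kappa}\sigma(\ell_j)\le\sigma(\ell_\kappa)+48K\xi\le(2+72K)\,\xi.\qquad∎$$

### 4.3 Application to Caches

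Let $m_r=1$ if $o_r$ is a tail object and $o_r\in S_r$. Such a request is an insertion or a tail hit, so $E|M_t|\le L(I+H_T)$.

Every object in $\tilde S_t$ was requested in $J_t$. Let $P_t$ contain the index of the last request for each tail object in $\tilde S_t$.

Put $g=|S_t\cap\tilde S_t|$, and let $g_h\le h$ count the head objects in this intersection. If a tail object in the intersection was last requested at time $r$, the demand property implies that it belonged to $S_r$. Therefore

$$|M_t\cap P_t|\ge g-g_h,\qquad|P_t|\le C-g_h .$$

In particular $g\le|M_t|+h$, which justifies the remark after (1). Together with $g\le C$, these inequalities show that both $|M_t\triangle P_t|$ and $\big||M_t|-n\big|$ are at most $|M_t|+C+h-2g$. Taking expectations,

$$E|M_t\triangle P_t|\le X+LH_T,\qquad E\big||M_t|-n\big|\le X+LH_T.\tag{10}$$

Proposition 1 now proves Theorem 2.

When $h=0$ and the warm-up is exact, $G$ is the mean occupancy $A$ and $H_T$ is the hit rate $H$. The theorem then reads

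$$(C-A)+L\,(H+I-A/L)\ge c\ln C .$$

The expression $H+I-A/L$ is the one derived in [1, Section 4.2] for the transient hit rate of an RCW cache.

## 5 Policy Comparisons

### 5.1 Matching Bounds

**Corollary 1.** *Fix $\eta\in(0,1)$. Let $n$ be sufficiently large and $L\ge4n/\eta$. The constants below depend only on $\eta$.*

*(a) For $h=0$, the minimum over policies of the worst-case overhead, over all distributions satisfying (2), is $\Theta(\log C)$.*

*(b) Suppose that (2) holds, that head objects have probability at least $(\ln C)/L$, and that tail objects have probability at most $1/(LC)$. Then the least overhead of a policy that knows the head is $\Theta(\log n)$.*

*Proof.* For the upper bounds, use (3) and (4) with $w=0$. The sum in (4) is empty in case (a), and is at most $h/C\le1$ in case (b).

For the lower bounds, $o_t$ is independent of $S_{t-1}$. Tail probabilities of at most $1/(LC)$ therefore give $LH_T\le1$, and Theorem 2 applies. In case (a), take a uniform distribution on sufficiently many objects. ∎

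Case (b) includes workloads with a constant hit rate. For example, take $L\ge C\ln C$ and give $C/2$ head objects probability $1/C$ each. Spread the remaining probability uniformly over $LC$ tail objects.

On the workloads of case (b), the overhead can be paid in either space or writes:

- With $I\le n/L$, the least possible value of $C-G$ is $\Theta(\log n)$.
- With $w=\lceil4\log_2n\rceil$, the tail slots are all full with probability $1-O(1/n)$. The carry cache then makes $O(\log n)$ extra insertions per $L$ requests.

### 5.2 Short Admission Memory

Consider $q$-LRU [6], which admits each miss with probability $q$, on the one-timer stream with $h=0$. Let $B$ be binomial with parameters $L$ and $q$. The cold copy holds $\min(B,C)$ objects, all of which match. Hence $X=E|B-C|$, which is $\Theta(\sqrt C)$ for $q=C/L\le1/2$.

Looking at a few preceding requests cannot remove this loss. Say that a policy has *admission memory $d$* if the always-on cache inserts a missed tail object exactly when $a_r=1$. Here $a_r$ is a fixed binary function of $Z_{r-d},\dots,Z_r$ that is zero on head requests. The eviction rule is arbitrary.

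**Theorem 3.** *If $L\ge2n$, every policy with admission memory $d$ satisfies*

$$X+2LH_T\ge\tfrac1{500}\sqrt{\mu}-1,\qquad\mu=\min\{n,\ L/(d+1)\}.$$

*Proof.* Put $\xi=X+2LH_T$. The sequence $a$ differs from the sequence $m$ of Section 4.3 only at tail hits. By (10),

$$E\Big|\sum_{r\in J_t}a_r-n\Big|\le\xi .$$

We may assume that $\xi<n/3$, so the density of $a$ lies between $2n/(3L)$ and $2/3$. Regard $a$ as $\ell$-local, with $\ell=\max\{d,\lceil L/n\rceil\}$. Lemma 3 gives $\sigma_a\ge1/54$.

Apply Lemma 4 with $k=\lfloor L/(3\ell)\rfloor\ge\lfloor\mu/6\rfloor$. If $k=0$, the claim is trivial. Otherwise, the $3k\ell$ affected positions fit in one window, so $2\xi\ge\sqrt{k/3}/54$. This implies the stated bound. ∎

When $LH_T=O(1)$, logarithmic overhead therefore requires $d=\Omega(L/\log^2n)$. The carry cache does use long blocks, but rarely enough that few of them straddle the boundary of a window.

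### 5.3 Exactly Full Windows

The same law holds for a sampling problem. A *scheme* selects exactly $C$ positions from each window of $L$ independent uniform symbols, using the same rule in every window. Its *density* is the probability that a position is selected by at least one window.

**Corollary 2.** *Fix $\gamma>1$. For large $C$ and $4C\le L\le C^\gamma$, the least density of a scheme is $(C+\Theta(\log C))/L$.*

*Proof.* For the lower bound, let $P_t$ be the selected set, and let $m_r$ indicate that position $r$ is ever selected. Then $P_t\subseteq M_t$, and Proposition 1 applies with $n=C$ and $\xi=E|M_t|-C$.

For the upper bound, treat each position as a new object and its symbol as the coin. Every replay step is then a miss, so Theorem 1 applies with $h=0$, $\eta=1$ and $w=\lceil\log_2(256C^3L)\rceil$. Complete any deficient selection with the most recent unselected positions. This adds at most $v\le1/L$ to the density $(C+w)/L$. ∎

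## 6 Related Work

The RCW cache with indiscriminate insertion is Denning's working set [7]. Its agreement with LRU for large caches was established by Fagin [8] and extended by Jiang et al. [9]. Easton and Fagin [10] compared cold-start and warm-start miss ratios. Carlsson and Eager [1] added selective insertion, exact transient formulas and the optimization of instantiation times. These works analyze given policies, whereas Theorem 2 applies to all stationary demand policies.

The closest results we know concern sampling from sliding windows. For one position per window, Schleimer et al. [11] gave a scheme of density $2/(L+1)$ and a lower bound of $1.5/(L+1)$. Kille et al. [12] proved near-tight bounds for schemes whose selected position never moves backward. Minmers [13] select several positions per window by hash rank. We know of no earlier determination of the second-order term in Corollary 2. Other restrictions on sliding-window processes appear in [14].

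The carry cache uses Cartesian trees [4], record statistics [5], and the idea of a locally determined hierarchy of blocks [15]. Its replay step is similar in spirit to history-independent hashing [16].

Lemma 3 is a quantitative relative of the principle that bounded count fluctuations in one dimension force a periodic component [17]. Using a summable error in local approximation as an obstruction recalls Parry's work on codes of finite expected length [18]. Neither result is used in our proofs.

## 7 Conclusions

We have determined the worst-case cost of combining a fixed capacity with a fixed warm-up period, when insertion is selective and no state is transferred. Under the assumptions of Corollary 1, the overhead is logarithmic in the number of tail slots. Random admission incurs a square-root overhead on one-timer streams.

The results have limits. The lower bound is informative only when tail hits per $L$ requests are small compared with $\log n$, and it does not apply if a request counter is transferred. Its constant is far smaller than that of the upper bound. We also make no claim that the carry cache maximizes the hit rate. Finding the sharp constant, and the right benchmark when tail hits are frequent, remain open problems.
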